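# On the Depth Found by Dissipative ResNet Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** ResNets trained with the soft cross-entropy as stage cost exhibit a turnpike, and it has been proposed to obtain shallow networks by cutting off the layers that lie on it. This paper compares the result with the shallowest network that solves the task. The outcome is governed by the state dimension $n$ relative to the logarithm of the sample size $D$. For fixed $n\ge4$, there are tasks solved exactly by eight layers on which every near-optimal network needs $D^{1/3}$ layers to fit the data and has test error at least $D^{-1/3}$ at every layer, up to logarithmic factors. The exponent of the error is sharp, whereas tuning the depth achieves $D^{-1}$. The failure persists for $n=o(\log D/\log\log D)$ and disappears once $n$ exceeds a multiple of $\log D$. Training without weight decay then finds the minimal depth up to a factor $O(\log D)$, which is optimal up to $\log\log D$.

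**Keywords:** Optimal control · Turnpike property · Residual networks · Depth selection · Generalization

## 1 Introduction

Training a residual network (ResNet) is an optimal control problem (OCP) whose horizon is the depth. If the loss is charged at every layer, optimal trajectories spend all but boundedly many layers near the minimizers of the loss. This turnpike property suggests a way to avoid tuning the depth: train one very deep network and crop it.

Faulwasser et al. (2024) derive depth bounds of this kind for quadratic stage costs. Püttschneider and Faulwasser (2024) prove that the soft cross-entropy renders the training strictly dissipative with respect to an affine subspace, and they propose cropping as a way to determine the depth a task requires. Püttschneider et al. (2025, 2026) treat standard architectures and early exits, and show under a reachability assumption that $O(1/\varepsilon)$ layers have loss above $\varepsilon$. Certifying that all $D$ samples are classified correctly takes $\varepsilon$ of order $1/D$. These results therefore give depth $O(D)$ even when a few layers suffice. For neural ODEs, Esteve-Yagüe et al. (2020) obtain exponential decay with constants that depend on the dataset, and they leave the large-sample behavior open.

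Experiments indicate that intermediate classifiers can harm later ones (Huang et al., 2018), and that greedy layerwise training discards useful information (Wang et al., 2021). A global optimizer sees all later layers, so one might expect it to avoid this effect.

In this paper, we determine when it does. In a narrow state space, we prove that every near-optimal network can be forced to destroy information in its first layer and then to memorize the affected samples. The worst-case test error is $D^{-1/3}$ up to logarithms, wherever the network is cropped. In a state space of logarithmic dimension, the information can always be preserved, and the turnpike is reached at nearly minimal depth. Table 1 collects the results.

**Table 1.** Worst case over binary tasks solved by eight layers, i.e., over $\mathcal P(8,O(n))$ from Definition 1. The block width is fixed, there is no weight decay, the horizon is at least $D$, and the suboptimality is a small multiple of $1/D$.

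| Method | Depth needed for zero training error | Test error of the best layer |
|---|---|---|
| Turnpike, fixed $n\ge4$ | $\Omega(D^{1/3}/\log^{2/3}D)$ | $\Omega((D\log D)^{-1/3})$ and $O((\log D/D)^{1/3})$ |
| Turnpike, $4\le n=o(\log D/\log\log D)$ | at least $D^{1/3-o(1)}$ | $D^{-1/3+o(1)}$ |
| Turnpike, $c\log D\le n\le D$, $c$ large | $\Omega(\log D/\log\log D)$ and $O(\log D)$ | $O(n^3\log^3D/D)$ |
| Shallowest network fitting the data | at most $8$ | $O(n^3\log D/D)$ |

Section 2 states the training problem and a general upper bound. Section 3 constructs a task that dictates the first layers of the network. Sections 4 and 5 treat narrow and wide ResNets, and Section 6 concludes.

## 2 Optimal Control and Depth Selection

### 2.1 The Training Problem

We use the architecture from the MNIST experiment of Püttschneider and Faulwasser (2024),
$$x_{k+1}=x_k+W_k\,\sigma(A_kx_k+b_k)+c_k,\qquad x_k\in\mathbb R^n,\quad A_k\in\mathbb R^{h\times n},\tag{1}$$
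with $\sigma(t)=\max\{t,0\}$. The initial state is the feature, and the controls are $u_k=(A_k,b_k,W_k,c_k)$. Layer $k$ produces $x_k$. The first $C$ coordinates are the logits of the $C$ classes, and we assume $h\ge2C$.

The soft cross-entropy $\ell(x,y)$ is the Kullback–Leibler divergence $\mathrm{KL}(q_y\|\cdot)$ evaluated at the softmax of the logits. Here $q_y$ gives probability $p\in(1/C,1)$ to $y$ and equal probabilities to the other classes. The zero set of $\ell$ is the turnpike. A sample is misclassified unless its label has the strictly largest logit. By Pinsker's inequality, a misclassified sample has loss at least $\ell_{\min}=\frac12\big(p-\frac{1-p}{C-1}\big)^2$.

Let $L_k$ be the average loss of the $D$ samples at layer $k$. For weight decay $r\in[0,1]$ and $\gamma\ge0$, the training OCP minimizes
$$J_N(u)=\sum_{k=0}^{N-1}\big(L_k+r\|u_k\|^2\big)+\gamma L_N .\tag{2}$$
We call $u$ *$\delta$-optimal* if $J_N(u)\le\inf J_N+\delta$. The samples are drawn independently from a distribution $P$. We write $\widehat{\mathrm{err}}_k$ and $\mathrm{err}_k$ for the training and test error of layer $k$.

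### 2.2 Shallow Tasks

**Definition 1 (Shallow tasks).** For $K,B\ge1$, a distribution belongs to $\mathcal P(K,B)$ if some network $v$ of depth $K$ with $\|v\|^2\le B$ almost surely satisfies $\ell(x_k,y)\le B$ for $k<K$ and $\ell(x_K,y)=0$. □

For these tasks the turnpike is reachable in $K$ steps. Extending $v$ by zero controls shows that, for $N\ge K$, every $\delta$-optimal network satisfies
$$J_N(u)\le\hat V:=(K+1)B+\delta .\tag{3}$$

**Lemma 2 (Uniform convergence).** There is an absolute constant $c_0$ such that, for $k\ge1$, $D\ge2$ and $m\le D$ independent samples, with probability at least $1-D^{-2}$ all networks satisfy
$$\mathrm{err}_j\le2\,\widehat{\mathrm{err}}_j+c_0\,C\,k^2(n+h)^3\,\frac{\log D}{m}\qquad\text{for all } j\le k.\qquad\square$$

*Proof.* Use $x=\sigma(x)-\sigma(-x)$ for the skip connections. Then the margin of a fixed label after $k$ layers is computed by a feedforward ReLU network with $U=O(k(n+h))$ units and $W=O(k(n+h)^2)$ parameters. Zero controls cover $j<k$. Such networks have VC dimension $O(WU)$ (Bartlett et al., 2019), so the error sets have VC dimension $V=O(Ck^2(n+h)^3)$.

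The relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) gives $\mathrm{err}-\widehat{\mathrm{err}}\le2\sqrt{\mathrm{err}\cdot t}$ uniformly, with the stated probability, for $t=(V\log(2m+1)+\log(4D^2))/m$. Hence $\mathrm{err}\le2\widehat{\mathrm{err}}+4t$. ■

With $k=K$, this gives the last row of Table 1. For turnpike training it gives a weaker bound.

**Proposition 3 (Cropping in any dimension).** Let $P\in\mathcal P(K,B)$, $k_1=\lceil(D/\log D)^{1/3}\rceil$ and $N\ge\max\{K,k_1\}$. With probability at least $1-D^{-2}$, in every $\delta$-optimal network the layer $k<k_1$ of smallest training loss satisfies
$$\mathrm{err}_k=O\Big(\big(\hat V/\ell_{\min}+C(n+h)^3\big)(\log D/D)^{1/3}\Big).\qquad\square$$

*Proof.* By (3), $\widehat{\mathrm{err}}_k\le\hat V/(\ell_{\min}k_1)$. Apply Lemma 2 with depth $k_1$. ■

The next two sections show that this exponent cannot be improved.

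## 3 Rigidity of Soft Cross-Entropy Training

The task consists of a finite set $G$, which carries almost all the mass, and two small boxes with opposite labels. The cheapest way to treat $G$ will be to fit one part of it per layer. Doing so occupies every neuron and every state coordinate, and it folds one box onto the other.

In Sections 3 and 4, $C=2$ and $h\ge4$, and implicit constants depend only on $h,p,\gamma$. We use the coordinates
$$\xi_1=\frac{[x]_1-[x]_2}{\log(p/(1-p))},\qquad \xi_2=[x]_1+[x]_2,\qquad \xi_l=[x]_l\quad(l\ge3).$$
This preserves the form (1) and changes parameter norms by bounded factors. The first coordinate of $x_k$ is the *score* $s_k$, and the labels are $y=\pm1$. The loss $\ell(s,y)$ is smooth, has positive second derivative in $s$, and attains its minimum $0$ at $s=y$.

Fix $4\le d\le n$. Features are points $\xi\in\mathbb R^d$, padded with zeros if $d<n$.

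### 3.1 Construction of the Task

For $0\le j\le h$ let $m_j=(-1)^j$, except that $m_2=2$. Let $Z$ be the continuous zigzag whose successive pieces are $m_j(t-6j)$. Its kinks are $\kappa_1=3$, $\kappa_2=10$, $\kappa_3=14$, and $\kappa_j=6j-3$ for $4\le j\le h$. Thus
$$Z(t)-t=\sum_{j=1}^h(m_j-m_{j-1})\,\sigma(t-\kappa_j).$$
Replacing $\sigma(t-\kappa_j)$ by $\sigma(\kappa_j-t)$ for $j=3,4$ adds $-3(14-t)+2(21-t)=t$. So $Z$ itself is also a sum of $h$ neurons.

The *zigzag network* replaces $s$ by $Z(s)$ in layer 1, and adds $Z(\xi_i)$ to $s$ in layer $i=2,\dots,d$. It changes no other coordinate. Its score at layer $k\ge1$ is
$$S_k(\xi)=\sum_{l\le k}Z(\xi_l),$$
and we put $S_0=0$.

Let $\rho^+=0$ and $\rho^-=6e_1$. For $1\le i\le d$ and $\rho=\rho^\pm$, consider the *base points*
$$\rho,\qquad \rho-\tfrac1{10}e_l,\ \ \rho+\tfrac1{10}e_l\quad(l<i),\qquad \rho+12e_l,\ \ \rho+24e_l\quad(l>i).$$
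For $i=1$ we use only $\rho^+$.

On the line $o+te_i$ through a base point $o$, we have $S_i=S_{i-1}(o)+Z(t)$ with $S_{i-1}(o)\in\{0,\pm0.1\}$. Hence $|S_i|=1$ at exactly $2h+2$ values $t_0<\dots<t_{2h+1}$. The values $t_{2j},t_{2j+1}$ lie on piece $j$ and satisfy $0.45\le|t-6j|\le1.1$. All these values are at distance at least $1$ from each other and from the kinks.

Label these points by $y=S_i$, which gives the pattern $-,+,+,-,-,+,\dots$ on each line. They form the sets $G_i^\pm$. Put $G_i=G_i^+\cup G_i^-$ and $G=\bigcup_iG_i$. Since $Z$ vanishes at $0,6,12,24$, on $G_i$ we have
$$|S_k|\le0.1\quad(k<i),\qquad S_k=y\quad(k\ge i).\tag{4}$$

Let $\beta=1/(10d)$ and $\mathbb B^\pm=\rho^\pm+[-\beta,\beta]^d$. The distribution $P_{\mathbb B}$ draws a uniform label $\pm1$ and then a uniform point of $\mathbb B^\pm$. Finally, with $M=7h$, define the convex regions
$$\Omega_0=[-M,M]^d,\qquad\Omega_k^\pm=\{\xi\in\Omega_0:\ |\xi_l-\rho^\pm_l|\le\tfrac12\text{ for all }l\le k\}.$$
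Then $G_i^\pm\subset\Omega_k^\pm$ for $k<i$, $\mathbb B^\pm\subset\Omega_1^\pm$, and $S_k$ is affine on each of $\Omega_k^\pm$.

**Lemma 4 (Eight layers suffice).** Every distribution on the labelled set $G\cup\mathbb B^+\cup\mathbb B^-$ belongs to $\mathcal P(8,O(d))$. □

*Proof.* Let $\psi(t)=t+5\sigma(t-2)-7\sigma(t-4)$, which equals $t$ for $t\le2$ and $18-t$ for $t\ge4$. Put $\varphi=\psi(\xi_1)+\sum_{l\ge2}\xi_l$.

A point $o+te_i\in G$ has label $\operatorname{sign}\sin(\pi t/6)$. This sine is invariant under $t\mapsto t+12$ and $t\mapsto18-t$. Up to these maps, $\varphi$ differs from $t$ by at most $0.1$. Thus on $G$ we have $y=\operatorname{sign}\sin(\pi\varphi/6)$, and $0.35\le|\varphi-6j|\le1.2$ for some integer $j\in[3-h,h+6]$. Moreover, $|\varphi|\le0.1$ on $\mathbb B^+$ and $|\varphi-12|\le0.1$ on $\mathbb B^-$.

Therefore $y=\chi(\varphi)$ on all the data, where $\chi$ alternates between $-1$ and $1$ through $2h+4$ linear ramps. The ramps lie on $[6j+0.15,6j+0.3]$ for $j\ne0$ and on $[-0.3,-0.15]$ for $j=0$.

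Layer 1 replaces $s$ by $\psi(s)$. Layer 2 writes $\varphi$ into the second coordinate and sets $s=0$, using the four neurons $\sigma(\pm s)$ and $\sigma(\pm\sum_{l\ge3}\xi_l)$. Six more layers add $\chi(\varphi)$ to $s$, using a bias and $4h+8\le6h$ neurons. All scores are $O(1)$ and the squared parameter norm is $O(d)$. ■

### 3.2 Networks on Schedule

Put $\tau=1/(300d^2)$ and $\eta=c_1d^{-6}$, where $c_1>0$ is a sufficiently small constant.

**Lemma 5 (Rigidity of one layer).** Let $f=\alpha_0+\sum_{j=1}^hw_j\sigma(\alpha_j)$ with affine $\alpha_j:\mathbb R^d\to\mathbb R$. Suppose that $|f-y|\le\eta$ on one of the nonempty sets $G_i^\pm$. Then, after renumbering,
$$\alpha_j=\lambda_j(\xi_i-\zeta_j),\qquad\lambda_j\ne0,\qquad|\zeta_j-\kappa_j|\le\tau\ \text{ on }\Omega_0\qquad(1\le j\le h),$$
where $\zeta_j$ is affine and independent of $\xi_i$.

If $i=1$, then $f$ agrees on $\Omega_1^\pm$ with affine functions $f^\pm$ satisfying $|f^+-\xi_1|\le\tau$ and $|f^--(6-\xi_1)|\le\tau$ on $\Omega_0$. □

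*Proof.* Restrict $f$ to one of the lines, where it has at most $h$ kinks. Its chord slopes are within $2\eta$ of $m_j$ on $[t_{2j},t_{2j+1}]$, and within $2\eta$ of $0$ on $[t_{2j-1},t_{2j}]$.

For odd $j\in\{1,\dots,h\}$, each of $(t_{2j-2},t_{2j})$ and $(t_{2j-1},t_{2j+1})$ therefore contains a concave kink. For even $j$, each contains a convex kink. The intervals $(t_{2j-2},t_{2j+1})$ with $j$ of equal parity are disjoint. Since only $h$ kinks are available, the two kinks found for each $j$ coincide. So there is exactly one kink in each $(t_{2j-1},t_{2j})$ and no other.

Each affine piece of the restriction passes within $\eta$ of two prescribed values. Its coefficients are thus within $O(\eta)$ of those of the corresponding piece of $S_i$, and the $j$th kink is $\kappa_j+O(\eta)$.

Every neuron produces exactly one of these kinks, so $\alpha_j=\lambda_j(\xi_i-\zeta_j)$ with $\lambda_j\neq0$. Whatever the order of the neurons on the different lines,
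$$\sum_j\zeta_j(o)^2=\sum_j\kappa_j^2+O(\eta)$$
at every base point $o$. For each $l\ne i$ there are three equally spaced base points in direction $e_l$. The second difference over them gives $\sum_j(\partial_l\zeta_j)^2=O(\eta)$. Number the neurons by their order on the line through $\rho$. Then $|\zeta_j-\kappa_j|=O(d\sqrt\eta)\le\tau$ on $\Omega_0$.

Now let $i=1$. The activation pattern on $\Omega_1^+$ is constant and equals that at the points $t_0,t_1$ of every line. The affine function $f^+-\xi_1$ has modulus at most $\eta$ at these points. Its coefficients are therefore $O(\eta)$, and its modulus on $\Omega_0$ is $O(d\eta)\le\tau$. For $f^-$, use $t_2,t_3$. ■

**Definition 6 (Schedule).** A network is *on schedule up to $k$* if $|s_i-y|\le\eta$ on $G_i$ for all $1\le i\le k$. □

**Lemma 7 (Loss of information).**

(i) If a network is on schedule up to $k\le d$, then $x_k$ is an affine function of $\xi$ on each of $\Omega_k^\pm$.

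(ii) If $n=d$ and the network is on schedule up to $d$, then every classifier that depends only on $x_1$ has error at least $1/4$ under $P_{\mathbb B}$. □

*Proof.* (i) Suppose $x_{i-1}$ is affine on $\Omega_{i-1}^\pm$, as is true for $i=1$. There $s_i$ has the form required in Lemma 5. By that lemma, no neuron of layer $i$ changes sign within $\Omega_i^+$ or within $\Omega_i^-$. Induction gives the claim.

(ii) Only the first neuron of layer 1 changes sign between $\Omega_1^+$ and $\Omega_1^-$. Let $H=\xi_1-\zeta_1$ be its normalized argument. Then $\partial_1H=1$, $|\partial_iH|\le\tau/M$ for $i\ge2$, and $|H|\le2M$ on $\Omega_0$. Every scalar affine function of $x_1$ is given on $\Omega_1^\pm$ by affine functions $f^\pm$ of $\xi$ such that
$$f^--f^+=\nu H\quad\text{for some }\nu\in\mathbb R.\tag{5}$$

We claim that $x_i$ is one and the same affine function of $x_1$ on $\Omega_i^+\cup\Omega_i^-$. This is trivial for $i=1$. Assume it for $i-1$. Then the argument of any neuron of layer $i$ satisfies (5). By Lemma 5, it has the form $f^\pm=\lambda^\pm(\xi_i-\zeta^\pm)$ with $|\partial_1\zeta^\pm|\le\tau/M$. Differentiating (5) in $\xi_1$ and in $\xi_i$ gives
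$$|\nu|\le(|\lambda^+|+|\lambda^-|)\,\tau/M,\qquad|\lambda^--\lambda^+|\le|\nu|\,\tau/M .$$
Thus $\lambda^+$ and $\lambda^-$ have the same sign, $|\lambda^-|\le2|\lambda^+|$, and $|\nu H|\le6\tau|\lambda^+|$ on $\Omega_0$. Since $\xi_i<\zeta^\pm$ on $\Omega_i^\pm$, the neuron is active on both regions or on neither. This proves the claim.

For each $i\ge2$, take one neuron of layer $i$, divide its argument by $\lambda^+$, and add the kink $\kappa_j$ close to $\zeta^+$. By the estimates above, the result $F_i$ is an affine function of $x_1$ with $|F_i-\xi_i|\le7\tau$ on $\Omega_1^+\cup\Omega_1^-$. Put $F_1=s_1$. Then $F=\mathcal A(x_1)$ for an affine map $\mathcal A:\mathbb R^n\to\mathbb R^n$, because $n=d$.

In the maximum norm, $F$ is within $7\tau$ of $\xi$ on $\mathbb B^+$, and within $7\tau$ of $(6-\xi_1,\xi_2,\dots,\xi_d)$ on $\mathbb B^-$. Hence both images $F(\mathbb B^\pm)$ lie in the centered cube of half-width $\beta+7\tau$. Both also contain the centered cube of half-width $\beta-7\tau$. Indeed, for $z$ in the smaller cube, $\xi\mapsto\xi-F(\xi)+z$ maps $\mathbb B^+$ into itself and has a fixed point. The same argument applies to $\mathbb B^-$ after reflection.

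It follows that $\mathcal A$ is invertible, so $x_1$ is a function of $F$. As $F$ is affine on each box, its two class-conditional laws are uniform on $F(\mathbb B^\pm)$. The minimum of their densities has integral at least
$$\Big(\frac{\beta-7\tau}{\beta+7\tau}\Big)^d\ge1-\frac{14d\tau}{\beta}>\frac12 .$$
The Bayes error is half of that integral. ■

### 3.3 Weights That Enforce the Schedule

We now weight $G$ so that no affine score can improve on $S_k$ on the groups that are still unfitted at layer $k$.

**Lemma 8 (Cost of leaving the schedule).** Let $g=d^{-ad}$, where $a$ is a sufficiently large constant. There is a distribution $P_G$ on $G$, giving mass at least $g$ to every point, such that each network of depth at least $d$ that is not on schedule up to $d$ satisfies
$$\sum_{k=1}^d\mathbb E_{P_G}\ell(s_k,y)\ge J_G+g,\qquad\text{where } J_G:=\sum_{k=1}^d\mathbb E_{P_G}\ell(S_k,y)=O(d).\qquad\square$$

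*Proof.* Let $\bar\ell$ bound the loss for $|s|\le0.1$. Choose a constant $c_2\in(0,1]$ such that $|s-y|\ge\eta$ implies $\ell(s,y)\ge c_2\eta^2$.

We assign weights $w$ to $G_d,\dots,G_1$ in this order. Let $\Sigma_i$ be the total weight of $G_{i+1}\cup\dots\cup G_d$, with $\Sigma_d=0$. First give each point of $G_i$ the weight
$$\omega_i=(1+d\bar\ell\,\Sigma_i)/(c_2\eta^2).$$
If $i\ge2$, increase the weights on $G_i$ so that, for both signs,
$$\sum_{\xi\in G_i^\pm\cup\dots\cup G_d^\pm}w(\xi)\,V(\xi)=0,\qquad V(\xi):=\partial_s\ell(S_{i-1}(\xi),y)\,(1,\xi)\in\mathbb R^{d+1}.\tag{6}$$

To see that this is possible, consider a line of $G_i^\pm$ with base point $o$. On it, the factor $\partial_s\ell$ has sign $-y$ and is bounded away from zero. The points $t_0<t_1<t_3$ have labels $-,+,-$, and the middle point is a strict convex combination of the other two. So their vectors $V$ positively span the plane containing $(1,o)$ and $(0,e_i)$.

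Only three triples $(t_0,t_1,t_3)$ occur. Hence $\pm(1,o)$ and $\pm(0,e_i)$ are nonnegative combinations with coefficients $O(1)$. Differences of base points give the same for all $\pm(0,e_l)$, and then for $\pm(1,0)$. Any vector can thus be cancelled by adding weight proportional to its $1$-norm.

Every point of $G$ has $1$-norm $O(1)$, so (6) requires extra weight $O(\Sigma_i+|G_i|\omega_i)$. Therefore $1+\Sigma_{i-1}\le d^{O(1)}(1+\Sigma_i)$, and $\Sigma_0\le1/g$ for large $a$.

Now let $i$ be the first layer that violates the schedule. For $1\le k<i$, both $s_k$ and $S_k$ are affine on each of $\Omega_k^\pm$, by Lemma 7(i). Convexity and (6) with index $k+1$ show that the weighted loss of $s_k$ on $G_{k+1}\cup\dots\cup G_d$ is at least that of $S_k$. By (4), the latter is the entire weighted loss of $S_k$.

At layer $i$, the network pays at least $\omega_ic_2\eta^2=1+d\bar\ell\,\Sigma_i$. The zigzag network pays at most $d\bar\ell\,\Sigma_i$ in layers $i,\dots,d$ together. So the weighted gap is at least $1$, as is every weight. Take $P_G=w/\Sigma_0$. ■

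## 4 Turnpikes in Narrow ResNets

On a long horizon, every misclassified sample is charged many times. Folding the boxes is therefore optimal only if the training samples in them can be repaired cheaply. The next lemma does this by memorization. It adapts the bucket scheme of Vardi et al. (2022), and it stores each bucket in an orbit of a chaotic map, as in Piantadosi (2018).

**Lemma 9 (Memorization with bounded weights).** Let $q\ge4$ be an integer and $\varepsilon=2^{-q}$. Consider $m\ge1$ samples from the boxes whose coordinates $\xi_2$ are pairwise at least $4\varepsilon$ apart. The zigzag network can be continued by $O(\sqrt{mq}+q)$ layers, each of norm $O(1)$, after which these samples have zero loss. During the continuation their scores stay in $[-1,1]$, and $G$ keeps zero loss. □

*Proof.* After the zigzag network, $s=y$ on $G$ and $|s|\le0.1$ on the boxes. Call $z=\xi_2+\frac12\in[0.4,0.6]$ the key of a box sample. Split the sorted keys into $\lceil m/L\rceil$ consecutive buckets of size at most $L=\lceil\sqrt{m/q}\,\rceil$. For bucket $b$, list the keys with label $+1$ and pad with zeros to obtain $z_{b,0},\dots,z_{b,L-1}$.

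The tent map $T(\theta)=\theta+\sigma(\theta)-4\sigma(\theta-\frac12)$ is one residual layer, and $T^q$ maps each closed dyadic subinterval of $[0,1]$ of length $\varepsilon$ onto $[0,1]$. Choosing preimages backwards yields $\theta_b\in[0,1]$ with
$$|T^{jq}(\theta_b)-z_{b,j}|\le\varepsilon\qquad(0\le j<L).$$

We use the third and fourth coordinates as registers $\theta$ and $\alpha$.

1. Set $\theta=\varepsilon\theta_1$ and $\alpha=0$.
2. For each $b\ge2$, add $(\theta_b-\theta_{b-1})\big(\sigma(z-z')-\sigma(z-z'-\varepsilon)\big)$ to $\theta$, where $z'$ is the largest key of bucket $b-1$.
3. Apply $\theta\mapsto\theta+\sigma(\theta)$ $q$ times. Now $\theta=\theta_b$ on bucket $b$.
4. Repeat $L$ times: add the three-neuron hat function $\sigma(2\varepsilon-|z-\theta|)$ to $\alpha$, then apply $T^q$ to $\theta$. Afterwards $\alpha\ge\varepsilon$ on positive box samples, $\alpha=0$ on negative ones, and $\alpha\ge0$ on every input.
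5. Double $\alpha$ $q$ times and then subtract $\sigma(\alpha-1)$. Now $\alpha\in[0,1]$ on every input, and $\alpha=(1+y)/2$ on the box samples.
6. Add $\sigma(3s+4\alpha-1)-\sigma(3s+4\alpha-3)-\sigma(s+1)$ to $s$.

Only the last step changes scores. It fixes $s=\pm1$ for every $\alpha\in[0,1]$, and it sends the box samples to $s=y$. Each layer uses at most four neurons and $O(1)$ nonzero parameters of size $O(1)$. The depth is $O(m/L+Lq+q)$. ■

**Proposition 10 (Near-optimal networks are on schedule).** Let $g=d^{-ad}$ with $a$ sufficiently large, let $D\ge g^{-10}$, and set
$$\mu=g^2(D\log D)^{-1/3},\qquad P=(1-\mu)P_G+\mu P_{\mathbb B}.\tag{7}$$
With probability at least $1-1/(2D)$, for all $N>d$, $r\le\mu$ and $\delta\le g^2$, every $\delta$-optimal network is on schedule up to $d$. □

*Proof.* Let $m$ be the number of box samples and $q=\lceil5\log_2D\rceil$. Consider the following events.

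- (a) The empirical frequency of each point of $G$ lies between $1-g^2$ and $1+g^2$ times its mass under $P_G$.
- (b) $\mu D/2\le m\le2\mu D$.
- (c) The box samples are separated as in Lemma 9.

All masses are at least $g$ and $\mu\le g^2/2$, so an additive deviation of at most $g^3/2$ suffices for (a). By Hoeffding's inequality, (a) fails with probability at most $2g^{-1}e^{-Dg^6/2}$. By Chernoff's bound, (b) fails with probability at most $2e^{-\mu D/8}$. By a union bound over pairs, (c) fails with probability at most $20dD^{-3}$. Since $g\ge D^{-1/10}$, the sum is at most $1/(2D)$ for large $a$.

Assume (a)–(c). Take the network of Lemma 9, and truncate it or extend it by zero controls to depth $N$. Its number of nonzero layers and its squared norm are $O(d+\sqrt{\mu D\log D}+\log D)$. The box samples cost $O(\mu)$ per layer until the memorization ends, and nothing afterwards. Since $r\le\mu$ and $\mu\sqrt{\mu D\log D}=g^3$,
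$$\inf J_N\le L_0+(1+g^2)J_G+O\big(\mu d+g^3+\mu\log D\big)\le L_0+J_G+O(dg^2).$$
By (a) and Lemma 8, a network that is not on schedule has
$$J_N\ge L_0+(1-g^2)(J_G+g)\ge L_0+J_G+g-O(dg^2).$$
For large $a$, the difference exceeds $g^2\ge\delta$. ■

**Theorem 11 (Cube-root law).** Let $C=2$ and $h\ge4$. There is a constant $a=a(h,p,\gamma)$ with the following property. Let $n\ge4$, $g=n^{-an}$, $D\ge g^{-10}$ and $\mu=g^2(D\log D)^{-1/3}$. Then there is a task $P\in\mathcal P(8,O(n))$ such that, with probability at least $1-1/D$, for all $N>n$, $r\le\mu$ and $\delta\le g^2$, every $\delta$-optimal network satisfies
$$\mathrm{err}_k\ge\frac\mu4\qquad\text{for all }k\le N,$$
and
$$\widehat{\mathrm{err}}_k\ge\frac\mu{32}\qquad\text{for all }k\le\min\{N,k_0\},\qquad k_0=g^2\Big(\frac D{\log^2D}\Big)^{1/3}.\qquad\square$$

*Proof.* Take (7) with $d=n$. Lemma 4 gives $P\in\mathcal P(8,O(n))$. Every $x_k$ with $k\ge1$ is a function of $x_1$. By Proposition 10 and Lemma 7(ii), layer $k$ therefore has error at least $1/4$ under $P_{\mathbb B}$. Layer $0$ misclassifies all of $\mathbb B^-$. This proves the first bound.

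Conditionally on $m$, the box samples are independent draws from $P_{\mathbb B}$. Apply Lemma 2 to them with depth $\lfloor k_0\rfloor$. Since $k_0^2\log D=g^2\mu D\le2g^2m$, the last term in that lemma is at most $4c_0g^2(n+h)^3\le1/8$. So each layer $k\le k_0$ misclassifies at least $m/16\ge\mu D/32$ samples. ■

Together with Proposition 3, this determines the worst-case test error for fixed $n$ up to a factor $\log^{2/3}D$. If $n=o(\log D/\log\log D)$, then $g=D^{-o(1)}$, which gives the second row of Table 1. The information is lost in the first layer, so retraining the later layers cannot remove the error, even with unlimited fresh data.

**Remark 12 (Trainable exits).** Theorem 11 also holds if every layer has its own unpenalized affine output head. Lemmas 7 and 8 use only that $s_k$ is an affine function of $x_k$. In Proposition 10, the comparison network copies the given head at layer $0$. That head is affine in $\xi$ and so misclassifies a point of $G_1$, which covers $k=0$. □

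## 5 Turnpikes in Wide ResNets

Exponential decay follows if the cost-to-go is bounded by a multiple of the current loss. This argument is familiar from relaxed dynamic programming (Grüne and Rantzer, 2008). The obstacle here is that a shallow network can no longer be run from a state in which information has been lost.

We overcome this by also modifying the preceding layers. Their outputs are projected so that all their losses stay the same while the required information survives. The coordinates used for this need not be empty, which is reminiscent of catalytic computation (Buhrman et al., 2014).

In this section $C\ge2$ is arbitrary. Let $v$ be any network of depth $K$ with zero training loss, and let $u$ be $\delta$-optimal. Set
$$K'=K+1+\gamma,\qquad B_v=\|v\|^2+hK+2C,\qquad\vartheta=\delta+\sqrt r\,\big(J_N(u)+2B_v^2\big).$$
Let $d_0=0$ if $r=0$. If $r>0$, let $d_0$ be the dimension of the span of the training features. The cost-to-go along $u$ is
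$$T_k=\sum_{j=k}^{N-1}\big(L_j+r\|u_j\|^2\big)+\gamma L_N .$$

**Lemma 13 (Restart).** If $k\le N$ and $n\ge d_0+hk+2(hK+C)$, then $T_k\le K'L_k+\vartheta$. □

*Proof.* Write $v_j=(A_j',b_j',W_j',c_j')$, and let $\Lambda=[I_C\ \ 0]$ select the logits. Stack $A_0',\dots,A_{K-1}',\Lambda$ into a matrix $Q$ with $m=hK+C$ rows.

By the dimension assumption, there is a matrix $E\in\mathbb R^{n\times m}$ with orthonormal columns such that $QE=0$ and $A_jE=0$ for all $j<k$. If $r>0$, we can also require $E^\top x_0=0$ for all samples. For $\lambda>0$ define
$$R=Q+\lambda E^\top,\qquad\Pi=I-\lambda^{-1}ER .$$
Then $RE=\lambda I$ and $R\Pi=0$. Denote the row blocks of $R$ by $R_0,\dots,R_K$.

*The first $k$ layers.* Replace $W_j,c_j$ by $\Pi W_j,\Pi c_j$ for $j<k$. By induction, the new states are
$$\tilde x_j=x_0+\Pi(x_j-x_0)\qquad(j\le k).$$
Indeed, this vector differs from $x_j$ by an element of the range of $E$, which neither $\Lambda$ nor $A_0,\dots,A_{k-1}$ see. Thus $L_0,\dots,L_k$ are unchanged, and
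$$R\tilde x_k=Qx_0+\lambda E^\top x_0 .$$

*The remaining layers.* For $j=0,\dots,K-1$, append the layer
$$x\mapsto x+\lambda^{-1}EQ\big(W_j'\sigma(R_jx+b_j')+c_j'\big).$$
These layers leave the logits unchanged. They update $Rx$ by the same continuous recursion that $v$ induces on $Qx$, and this recursion does not depend on $\lambda$. Next append $x\mapsto x+\Lambda^\top(R_K-\Lambda)x$, which takes $2C\le h$ neurons and sets the logits to $R_Kx$. Continue with zero controls, and truncate at depth $N$.

The states with indices $k,\dots,k+K$ contribute at most $K'L_k$, including a possible terminal cost.

*Case $r=0$.* As $\lambda\to0$, we have $R\tilde x_k\to Qx_0$. So the logits of the later states converge to those of $v$, and the finitely many remaining losses tend to zero. The claim follows from $\delta$-optimality after subtracting $L_0+\dots+L_{k-1}$.

*Case $r>0$.* Here $R\tilde x_k=Qx_0$, so the remaining losses vanish for every $\lambda$. Take $\lambda^2=B_v/\sqrt r$. Since $\|Q\|^2\le B_v$,
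$$\|\Pi w\|^2=\|(I-EE^\top)w\|^2+\lambda^{-2}\|Qw\|^2\le(1+\sqrt r)\|w\|^2 .$$
The weight decay of the first $k$ layers thus grows by at most $\sqrt rJ_N(u)$. The appended layers have squared norm at most $\|v\|^2+2C+(hK+2C)\lambda^2\le2B_v\lambda^2$, so they cost at most $2\sqrt rB_v^2$. Again $\delta$-optimality gives the claim. ■

**Theorem 14 (Nearly minimal depth).** For all $k\le N$ with $n\ge d_0+hk+2(hK+C)$,
$$T_k\le K'L_0\,e^{-k/K'}+\vartheta .\tag{8}$$
In particular, let $P\in\mathcal P(K,B)$, take $v$ from Definition 1, and put
$$k^\star=\big\lceil K'\log(3K'BD/\ell_{\min})\big\rceil .$$
Suppose that $N>k^\star$, $n\ge d_0+hk^\star+2(hK+C)$ and $\vartheta\le\ell_{\min}/(3D)$. Then every layer $k^\star\le k<N$ classifies all training samples correctly. With probability at least $1-D^{-2}$, all such networks satisfy
$$\mathrm{err}_{k^\star}\le c_0\,C\,(k^\star)^2(n+h)^3\,\frac{\log D}D .\qquad\square$$

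*Proof.* For $j<k$, Lemma 13 gives
$$T_{j+1}-\vartheta\le T_j-L_j-\vartheta\le(1-1/K')(T_j-\vartheta).$$
It also gives $T_0-\vartheta\le K'L_0$, and (8) follows. Since $L_0\le B$, we obtain $L_k\le T_{k^\star}<\ell_{\min}/D$ for $k^\star\le k<N$. So no sample is misclassified at these layers. Lemma 2 yields the test error. ■

For $r=0$, the bound (8) depends on $v$ only through its depth, and no condition is imposed on the features. The logarithmic overhead in $k^\star$ is almost unavoidable, however large the state space is.

**Proposition 15 (Lower bound on the overhead).** Let $C=2$, $h\ge4$ and $d=\lfloor\log D/(10a\log\log D)\rfloor$, with $a$ as in Proposition 10 and $D$ sufficiently large. For every $n\ge d$ there is a task in $\mathcal P(8,O(d))$ with the following property. With probability at least $1-1/D$, for all $N>d$ and $r,\delta\le1/D$, every $\delta$-optimal network misclassifies a training sample at each layer $k<d$. □

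*Proof.* With $g=d^{-ad}$, we have $D\ge g^{-10}$ and $g^2\ge\mu\ge1/D$. So Proposition 10 applies to the task (7), and by event (a) in its proof all points of $G$ are sampled. For $k<d$, Lemma 7(i) shows that $s_k$ is affine on $\Omega_k^+\supset G_d^+$. The set $G_d^+$ contains three collinear points with labels $-,+,-$, which no affine score classifies correctly. ■

## 6 Conclusions

Whether dissipative training finds shallow networks depends on the dimension of the residual state. For tasks of constant depth, fixed block width and no weight decay, the transition occurs between the orders $\log D/\log\log D$ and $\log D$. Below it, the optimizer can prefer a small early gain followed by memorization, and the worst-case learning rate drops from $D^{-1}$ to $D^{-1/3}$. Above it, cropping the turnpike gives the minimal depth up to a logarithmic factor.

The results concern near-global optimizers with little or no weight decay. The lower bounds are worst-case statements whose constants deteriorate quickly with $n$. It remains open to close the $\log\log D$ gap, to find the exact worst-case depth in the narrow regime, and to extend the lower bounds to the cross-entropy without label smoothing.
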